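\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\rp}{\mathrm{p}}
\newcommand{\ru}{\mathrm{u}}
\newcommand{\pip}{\pi_\mathrm{p}}
\newcommand{\pin}{\pi_\mathrm{n}}
\newcommand{\Np}{n_\mathrm{p}}
\newcommand{\Nu}{n_\mathrm{u}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\aR}{\overline{R}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\tg}{\widetilde{g}}
\newcommand{\gs}{g_\mathrm{sup}}

\title{Positive-Unlabeled Learning with Interpolating Models:\\ Non-Negative Risk Correction Replaces the Missing Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clipping the negative part of an unbiased risk estimator is the standard way to train flexible models from \emph{positive}~(P) and \emph{unlabeled}~(U) data. However, its known error bounds are no better than those of the unclipped estimator, and they are vacuous for models that can memorize the sample. In this paper, we prove that for such models the correction acts as a substitute for the missing labels. For \emph{any} model, a random classifier with nearly zero corrected risk behaves at test time like a random classifier that fits all the hidden labels. The finite-sample error depends on the \emph{supervised regret} of the model instead of its capacity. For integer-weight ReLU networks with the sigmoid loss and small weight decay, we find the \emph{exact limiting risk} of the global minimizer under every distribution with a bounded density on the cube. As U data become abundant, this limit is at most twice the Bayes risk with the correction, and is the risk of always predicting negative without it. The results extend to any known invertible mixing of any number of classes.
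\end{abstract}

\section{Introduction}

In \emph{positive-unlabeled}~(PU) \emph{learning}, a binary classifier has to be trained without negative examples \cite{elkan}. \emph{Unbiased PU}~(uPU) learning rewrites the risk in terms of the P and U distributions and minimizes its sample version \cite{dp14,dp15}. Kiryo et al.\ \cite{kiryo} observed that deep networks drive this estimate below zero and overfit badly. Their \emph{non-negative PU}~(nnPU) estimator clips one partial risk at zero, which removed the problem in their experiments. Similar corrections are now used for pairs of unlabeled datasets \cite{lu}, complementary labels \cite{ishida}, noisy labels \cite{han}, and shifted P data \cite{hammoudeh}.

However, the theory has not explained the improvement. The bounds in \cite{kiryo,lu}, and those in a recent survey \cite{wang}, say that the correction preserves the convergence rate of the unbiased estimator. They require a vanishing Rademacher complexity, in which case the unbiased estimator does not overfit either. That a negative empirical risk is a cause of overfitting is stated as a conjecture in \cite{lu}.

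We address this by analyzing models that \emph{interpolate}, i.e., that bring the training objective to its smallest possible value. Zero corrected risk specifies no label of any U point; it only restricts class proportions. Nevertheless, the classifier turns out to behave as if it had interpolated the true labels of all the P and U data. We prove this in two forms. First, for an arbitrary model and a randomly chosen interpolator, we give a finite-sample bound in which the only model-dependent term is the regret on fully labeled data (Theorem~\ref{thm:any}). Second, for integer-weight ReLU networks with weight decay, we prove it asymptotically with no assumption on the regret (Theorem~\ref{thm:net}). Both results hold for $K$ classes observed through $K$ known mixtures.

In addition, we compute the limiting risk for a range of clipping levels and misspecified class priors (Theorem~\ref{thm:pu}). To our knowledge this gives the first proof that nnPU improves on uPU for flexible models. It shows that the test risk changes linearly as the training risk is allowed to go negative, and it gives conditions under which overstating the prior strictly helps, an effect reported in \cite{kiryo}.

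The closest earlier results concern supervised learning. Manoj and Srebro \cite{manoj} and Harel et al.\ \cite{harel} showed that shortest programs, and smallest or random threshold networks, attain the nearest-neighbor risk \cite{coverhart} when interpolating independent label noise. Nakkiran and Bansal \cite{nakkiran} conjectured that interpolators imitate the distribution of the labels they are given. Here the imitated labels are never observed. Our main new tool is an identity linking the non-negative correction to the likelihood used in \emph{forward correction} \cite{patrini}. We combine it with the testing argument of Bayesian consistency \cite{schwartz}. The network construction uses random coding \cite{coverthomas}, the seeded memorization of \cite{manoj,harel}, and Lupanov's lookup tables \cite{lupanov}. Musat \cite{musat} related the weight norm of fixed-precision looped networks to description length.

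Section~\ref{sec:review} reviews the estimators, and Section~\ref{sec:interp} gives the key identity. The main theorems are in Section~\ref{sec:theory}, and Section~\ref{sec:exp} compares them with published experiments. Section~\ref{sec:concl} concludes.

\section{Unbiased and non-negative risk estimators}
\label{sec:review}

In this section, we review the estimators in a form that covers several kinds of weak supervision.

\paragraph{Problem settings}
There are $K\ge2$ classes with densities $p_y(x)$ and test priors $\pi_y>0$, $y\in[K]$. The \emph{risk} $R(g)$ of a classifier $g$ is its misclassification rate under $p(x,y)=\pi_yp_y(x)$, and $R^*$ is the Bayes risk. Training data come from $K$ independent \emph{sources}. Source $s$ provides $n_s$ independent points from $\sum_y\theta_{sy}p_y(x)$, where $\Theta=(\theta_{sy})$ is a known invertible stochastic matrix. Let $W=\Theta^{-1}$, $n=\sum_sn_s$ and $w_s=n_s/n$.

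The $i$-th point is $X_i$, its source is $S_i$, and its hidden class is $Y_i$. The average law of these triples is the \emph{pooled law}
\[
P(x,s,y)=w_s\theta_{sy}p_y(x).
\]
Let $(X,S,Y)\sim P$, and write $P(y\mid x)$, $P(s\mid x)$, etc.\ for its conditionals. Given $Y$, the source is independent of $X$. The matrix $T(s\mid y)=P(s\mid y)$ is invertible, being a diagonal rescaling of $\Theta$.

PU learning has classes $(+,-)$ with priors $(\pip,\pin)$ and sources $(\rp,\ru)$; the rows of $\Theta$ are $(1,0)$ and $(\pip,\pin)$. For this case, let
\[
\eta(x)=p(Y=+\mid x),\qquad \alpha=\Np/(\pip\Nu),
\]
and let $\bE_\ru$ be the expectation over the U marginal $p(x)$. Learning from two unlabeled datasets is the general case with $K=2$. For class-conditionally noisy or complementary labels, the source is the observed label.

\paragraph{Risk estimators}
A model outputs a probability vector $u(x)$ and predicts $g(x)=\arg\max_ju_j(x)$, with ties broken by index. For a hard classifier, $u(x)$ is one-hot. Let
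\[
\hQ_{sj}=\frac1{n_s}\sum_{i:S_i=s}u_j(X_i),\qquad \hC=W\hQ .
\]
Then $\hC_{yj}$ is unbiased for the confusion probability $\int u_jp_y$, but may be negative. The \emph{unbiased}, \emph{non-negative} and \emph{absolute-value} estimators are
\begin{equation}
\label{eq:est}
\hR=\sum_{y\ne j}\pi_y\hC_{yj},\qquad
\tR=\sum_{y\ne j}\pi_y\max\{0,\hC_{yj}\},\qquad
\aR=\sum_{y\ne j}\pi_y|\hC_{yj}|,
\end{equation}
where the sums run over ordered pairs. They depend only on the outputs at the training points, so we also evaluate them at labelings $z\in[K]^n$.

For $K=2$, one-hot outputs give the zero-one loss and softmax outputs give the sigmoid loss. In PU learning, set $\hR_\rp^+=\hQ_{\rp-}$, $\hR_\rp^-=\hQ_{\rp+}$ and $\hR_\ru^-=\hQ_{\ru+}$. Then
\[
\hR=\pip\hR_\rp^++\hR_\ru^--\pip\hR_\rp^-,\qquad
\tR=\pip\hR_\rp^++\max\{0,\hR_\ru^--\pip\hR_\rp^-\}
\]
are the uPU and nnPU estimators. For two unlabeled datasets, $\tR$ and $\aR$ are those of \cite{lu}. For $K\ge3$, Eq.~\eqref{eq:est} clips each entry of $\hC$, which is finer than the class-wise clipping in \cite{ishida}.

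\section{Interpolating the corrected risk}
\label{sec:interp}

In this section, we identify the property of the correction on which the analyses rest.

\subsection{Motivation}

Suppose the model can realize every labeling of a PU sample. Then uPU is minimized by labeling all P data positive and all U data negative. This labeling also has $\tR=0$. Hence no bound that holds uniformly over the minimizers of $\tR$ can separate the two methods, and we must specify which minimizer is selected. We consider two standard choices, a random one \cite{buzaglo,harel} and one of small norm.

The correction enlarges the set of minimizers. For nnPU, any labeling that accepts all P data and at most a fraction $\pip$ of U data has zero risk. Up to sampling error, this set contains the hidden labeling $Y^n=(Y_1,\ldots,Y_n)$. It also contains exponentially many useless labelings, and we must show that these are not selected.

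\subsection{Non-negativity and likelihood}

For $\epsilon>0$, let $T_\epsilon=\max\{T,\epsilon\}$ entrywise, and define
\begin{equation}
\label{eq:L}
L_\epsilon=\sum_{i=1}^n\sum_{j=1}^Ku_j(X_i)\ln T_\epsilon(S_i\mid j),\qquad L^*=n\,\bE\ln T(S\mid Y).
\end{equation}
Call a labeling $z$ \emph{admissible} if $T(S_i\mid z_i)>0$ for all $i$. In PU learning, this means that all P data are labeled positive. For such $z$ and small $\epsilon$, $L_\epsilon$ equals $L(z)=\sum_i\ln T(S_i\mid z_i)$, the log-likelihood of the observed sources when $z$ is taken as the truth.

\begin{lemma}
\label{lem:lik}
For every sufficiently small $\epsilon$, there are constants $\Delta_{yj}>0$, depending only on $T$ and $\epsilon$, such that for all data and all outputs,
\begin{equation}
\label{eq:identity}
L_\epsilon=L^*-n\sum_{y\ne j}P(Y=y)\,\Delta_{yj}\,\hC_{yj}.
\end{equation}
Consequently, with $\Gamma=n\max_{y\ne j}P(Y=y)\Delta_{yj}/\pi_y$,
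\begin{equation}
\label{eq:gamma}
-\Gamma\tR\le L_\epsilon-L^*\le\Gamma\aR .
\end{equation}
For admissible labelings in PU learning, \eqref{eq:gamma} holds with $\Gamma=\Np/\pip$.
\end{lemma}

Thus the zero set of $\tR$ has two properties, up to sampling error: (A) it contains the hidden labeling; (B) each of its members explains the sources at least as well as the hidden labeling does. The minimizers of $\hR$ lack (A). Together, (A) and (B) allow an interpolator to be analyzed like a likelihood-based estimator, although it never computes a likelihood.

\section{Theoretical analyses}
\label{sec:theory}

In this section, we state the main results (the proofs are in Appendix~\ref{sec:proof}).

We describe test behavior through an arbitrary measurable function $\varphi(x,y)\in[0,1]$, fixed in advance. Let
\[
\Phi(g)=\bE\,\varphi(X,g(X)),\qquad \Phi^*=\bE\,\varphi(X,Y).
\]
If $\Phi(g)\approx\Phi^*$, the test $\varphi$ cannot tell predictions from true labels. The risk is a special case. Indeed, with $\kappa=\max_y\pi_y/P(Y=y)$ and $\varphi(x,j)=\sum_{y\ne j}\pi_yp_y(x)/(\kappa P(x))$, we have $R(g)=\kappa\Phi(g)$. For this $\varphi$, the value $R_\infty=\kappa\Phi^*$ is the risk of predicting by a draw from $P(y\mid x)$. It is zero when the classes have disjoint supports.

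\subsection{Arbitrary models}

Let $\Pi$ be any probability distribution over hard classifiers, independent of the data, with $g(x)$ jointly measurable in $(g,x)$. An example is a network of any architecture with Gaussian weights. For a tolerance $\tau\ge0$, let $V$ be the set of classifiers whose labeling of the sample is admissible and has $\tR\le\tau$. We compare
\[
\tg\sim\Pi(\cdot\mid V)\qquad\text{with}\qquad \gs\sim\Pi(\cdot\mid g(X_i)=Y_i\text{ for all }i).
\]
Either is chosen arbitrarily if its conditioning event has probability zero. Only $\gs$ sees the hidden labels. The \emph{supervised regret} of the model is
\[
D=\sum_{i=1}^n\ln P(Y_i\mid X_i)-\ln\Pi\{g:g(X_i)=Y_i\text{ for all }i\}.
\]
By the chain rule, $D$ is the cumulative log-loss of Bayesian prediction on the fully labeled data, minus that of the true posterior. Finally, let
\[
\chi^2=\sum_sb_s^2/n_s,\qquad b_s=\max\Big\{1,\sum_yP(Y=y)|W_{ys}|\Big\}.
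\]

\begin{theorem}[Transfer from full supervision]
\label{thm:any}
Fix $\Pi$, $\varphi$, $\tau\ge0$, $D_0\ge0$ and $\delta\in(0,1)$. Let $\Gamma$ satisfy \eqref{eq:gamma} for admissible labelings. Outside an event of probability at most $\delta$, the conditions $D\le D_0$ and $\aR(Y^n)\le\tau$ imply
\begin{equation}
\label{eq:any}
|\Phi(\tg)-\Phi^*|\le3\chi\sqrt{D_0+2\Gamma\tau+2\ln(5/\delta)}.
\end{equation}
Likewise, outside an event of probability at most $\delta$, the condition $D\le D_0$ implies
\[
|\Phi(\gs)-\Phi^*|\le3\sqrt{(D_0+2\ln(5/\delta))/n}.
\]
\end{theorem}

For fixed $w_s$, we have $\chi^2=O(1/n)$, $\Gamma=O(n)$ and $\aR(Y^n)=O_p(n^{-1/2})$. Taking $n^{-1/2}\ll\tau\ll1$, we see that \emph{for every model with sublinear supervised regret, $\tg$ and $\gs$ have the same limiting risk $R_\infty$}. No capacity or smoothness assumption is made.

In PU learning, $\chi^2\le4/\Np+1/\Nu$ and $\kappa\le1/w_\ru$. If $\Nu\ge\Np$, Eq.~\eqref{eq:any} gives
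\begin{equation}
\label{eq:any-pu}
|R(\tg)-R_\infty|\le14\sqrt{\frac{D_0+2\ln(5/\delta)}{\Np}+\frac{2\tau}{\pip}}.
\end{equation}
Here $\aR(Y^n)=|\widehat\pi-\pip|$, where $\widehat\pi$ is the fraction of positives in the U sample. So the condition on $\tau$ holds with probability at least $1-\delta$ for $\tau=\sqrt{\ln(2/\delta)/(2\Nu)}$.

If the U sample is conditioned to contain exactly $\pip\Nu$ positives, we can take $\tau=0$. That event has probability at least $1/(\Nu+1)$, since it is the mode of a binomial. Hence \eqref{eq:any-pu} holds conditionally with $\ln(5(\Nu+1)/\delta)$ in place of $\ln(5/\delta)$.

The regret can be small even for a model that shatters the sample. Consider the overparameterized linear classifier $\mathrm{sign}(\langle\omega,\psi(x)\rangle+\omega'_{c(x)})$ with independent standard Gaussian weights. Here $\psi(x)$ lies in the unit ball of $\mathbb R^k$, and $c(x)$ is the cell of $x$ in a fine partition. Suppose that $P(y\mid x)$ is the probit model with parameter $\omega^*$. Whenever the data lie in distinct cells, every labeling is realizable, and yet $D\le\frac12\|\omega^*\|^2+\frac k2\ln(1+n/k)$.%
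\footnote{This is the regret bound of \cite{kakade}. Integrating out $\omega'$ gives the probit likelihood, whose negative logarithm has second derivative at most $1$. Then apply Jensen's inequality after changing the law of $\omega$ to $N(\omega^*,\frac k{n+k}I)$.}

\subsection{ReLU networks with weight decay}

We next consider an objective of the kind used in \cite{kiryo}, with a sigmoid or softmax output and $\ell_2$-regularization. A \emph{network} is a finite directed acyclic graph with inputs $x_1,\ldots,x_d$ and $1$, ReLU hidden units, $K$ linear output units without outgoing edges, and integer weights. Its output $u$ is the softmax of the output units. The sum of its squared weights, including biases, is $\|g\|^2$. Depth and width are unrestricted.

From now on, assume that the $p_y$ are bounded densities on $[0,1]^d$, and let $n\to\infty$ with the $w_s$ fixed. Mutual information is measured in nats.

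\begin{theorem}[Limit of the corrected minimizer]
\label{thm:net}
Let $J$ be a function of the training outputs with $c_1\tR\le J\le c_2\aR$ for constants $c_1,c_2>0$, such as $\tR$ or $\aR$. Let $\tg$ minimize $J(g)+\lambda_n\|g\|^2$ over all networks, where $n^{-3/2}\le\lambda_n=o(\ln n/n)$. Then for every $\varphi$, in probability,
\[
\Phi(\tg)\to\Phi^*,\qquad R(\tg)\to R_\infty,\qquad \frac{\ln n}{n}\|\tg\|^2\to I(S;Y\mid X).
\]
The first two limits also hold for a minimizer of the fully supervised objective $\frac1n\sum_i(1-u_{Y_i}(X_i))+\lambda_n\|g\|^2$.
\end{theorem}

The upper limit on $\lambda_n$ makes memorization of the sample affordable, so that the training objective tends to zero. The hidden labels then have no effect on the limiting risk: revealing all of them leaves it unchanged.

The unbiased estimator behaves differently. We have $\hR=1-\sum_{s,y}\pi_yW_{ys}\hQ_{sy}$. Suppose that $\pi_sW_{ss}>\pi_yW_{ys}$ for all $y\ne s$, which always holds for $K=2$ after ordering the sources. Then $\hR$ is a constant plus a positive combination of the $\hQ_{sy}$ with $y\ne s$. Theorem~\ref{thm:net} therefore applies with the sources regarded as classes. Thus the minimizer of $\hR$ imitates the source $S$, whereas the minimizer of $\tR$ imitates the class $Y$.

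\subsection{Clipping level and misspecified prior}

In PU learning, let the learner use a prior $\pip'>0$ and clip at $-\beta$, where $0\le\beta\le\pip'$:
\[
\tR_{\pip',\beta}=\pip'\hR_\rp^++\max\{-\beta,\ \hR_\ru^--\pip'\hR_\rp^-\}.
\]
The parameter $\beta$ corresponds to the tolerance in Algorithm~1 of \cite{kiryo}. When $\pip'=\pip$, the choice $\beta=0$ is nnPU and $\beta=\pip$ is uPU.

\begin{theorem}[Exact limiting risk]
\label{thm:pu}
Let $v=\pip'-\beta$, and suppose that $\gamma\ge0$ solves $\bE_\ru\min\{1,\gamma\eta\}=v$. Let $\tg$ minimize $\tR_{\pip',\beta}(g)+\lambda_n\|g\|^2$ over all networks, where $e^{-n}\le\lambda_n=o(\ln n/n)$. Then in probability, $\tR_{\pip',\beta}(\tg)\to-\beta$ and
\begin{equation}
\label{eq:curve}
R(\tg)\to\varrho(v)=\bE_\ru[\eta(1-f_v)+(1-\eta)f_v],\qquad
f_v=\frac{\alpha\eta+\min\{1,\gamma\eta\}}{1+\alpha\eta}.
\end{equation}
\end{theorem}

For $v\le\pip$ we may take $\gamma=v/\pip$. By continuity, a solution also exists for every $v<\bE_\ru1\{\eta>0\}$. The function $f_v(x)$ is the limiting rate of positive predictions around $x$. The capped density ratio $\min\{1,\gamma\eta\}$ also appears as the optimal false-positive profile of a partitioned learned Bloom filter \cite{vaidya}, which likewise has to accept all given keys and only a fixed fraction of other queries.

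\section{Comparison with reported experiments}
\label{sec:exp}

In this section, we evaluate \eqref{eq:curve} in the situations examined experimentally in \cite{kiryo,lu}.

\begin{corollary}
\label{cor}
The limiting risk $\varrho$ has the following properties.
\begin{enumerate}
\item[(A)] The limits for nnPU and uPU are, respectively,
\begin{align*}
\varrho(\pip)&=\bE_\ru\frac{(2+\alpha)\eta(1-\eta)}{1+\alpha\eta}\le(2+\alpha)R^*,\\
\varrho(0)&=\bE_\ru\frac{\eta(1+\alpha(1-\eta))}{1+\alpha\eta}\ge\frac{\pip}{1+\alpha}.
\end{align*}
As $\alpha\to0$, they tend to the nearest-neighbor risk $2\bE_\ru[\eta(1-\eta)]$ and to $\pip$.
\item[(B)] The function $\beta\mapsto\varrho(\pip-\beta)$ is affine on $[0,\pip]$. If $R^*=0$, it equals $\beta/(1+\alpha)$.
\item[(C)] Suppose that $\eta<1$ almost surely and $\varrho(\pip)<\varrho(0)$. Then $\varrho(\pip')>\varrho(\pip)$ for every $\pip'<\pip$, while $\varrho(\pip')<\varrho(\pip)$ for every $\pip'>\pip$ sufficiently close to $\pip$.
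\end{enumerate}
\end{corollary}

Part (A) separates the two methods. The MNIST experiment of \cite{kiryo} has $\alpha\approx0.034$ and $\pip=0.49$. For separable classes with these proportions, the limits are $0$ for nnPU and about $0.47$ for uPU. More generally, nnPU is strictly better whenever $(1+\alpha)(2+\alpha)R^*<\pip$.

Part (B) proves, for these PU learners, the link between negative training risk and overfitting that was suggested in \cite{kiryo} and conjectured for two unlabeled datasets in \cite{lu}. With separable classes, each unit of negative training risk costs $1/(1+\alpha)$ units of test error.

Part (C) agrees with Figure~3 of \cite{kiryo}. There, understating the prior was more harmful than overstating it, and the best value exceeded the true prior on three of the four datasets.

\section{Conclusions}
\label{sec:concl}

We showed that the non-negative correction makes an interpolating classifier imitate the hidden classes, while the unbiased estimator makes it imitate the observed sources. The first statement holds for random interpolators from any model with small supervised regret, and both hold for integer-weight ReLU networks with small weight decay. When the classes overlap, the limit is that of supervised interpolation, which in general exceeds the Bayes risk. Our results concern random interpolators and global minimizers; we do not prove that stochastic gradient methods find them. That question, and weight decay with unrestricted real weights, remain open.

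\appendix
\section{Proofs}
\label{sec:proof}

In this appendix, we prove the results of Sections~\ref{sec:interp}--\ref{sec:exp}. The data are independent but not identically distributed. For any $F\ge0$, independence and the AM--GM inequality give
\begin{equation}
\label{eq:amgm}
\bE\prod_iF(X_i,S_i)=\prod_i\bE F(X_i,S_i)\le\big(\bE F(X,S)\big)^n .
\end{equation}
The same holds with $Y$ in place of $S$. We also use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$.

\subsection{Proof of Lemma~\ref{lem:lik}}

Take $\epsilon$ smaller than every positive entry of $T$, and let
\[
\Delta_{yj}=\sum_sT(s\mid y)\ln\frac{T_\epsilon(s\mid y)}{T_\epsilon(s\mid j)}.
\]
Let $y\ne j$. If the support of $T(\cdot\mid y)$ is contained in that of $T(\cdot\mid j)$, then $\Delta_{yj}$ is their Kullback--Leibler divergence, which is positive since $T$ is invertible. Otherwise $\Delta_{yj}\to\infty$ as $\epsilon\to0$. So all $\Delta_{yj}$ are positive for small $\epsilon$.

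Using $\hQ=\Theta\hC$ and $w_s\theta_{sy}=P(Y=y)T(s\mid y)$, we have
\[
L_\epsilon=n\sum_{s,j}w_s\hQ_{sj}\ln T_\epsilon(s\mid j)
=n\sum_yP(Y=y)\sum_j\hC_{yj}\sum_sT(s\mid y)\ln T_\epsilon(s\mid j).
\]
The rows of $W$ and $\hQ$ sum to one, hence so do those of $\hC$. Substituting $\hC_{yy}=1-\sum_{j\ne y}\hC_{yj}$ gives \eqref{eq:identity}, and \eqref{eq:gamma} follows termwise.

In PU learning, consider an admissible labeling that marks a fraction $q$ of U data positive. Then $\tR=\max\{0,q-\pip\}$ and $\aR=|q-\pip|$. Since $T(\ru\mid+)=1/(1+\alpha)$ and $T(\ru\mid-)=1$,
\[
L-L^*=-(q-\pip)\,\Nu\ln(1+\alpha).
\]
Finally, $\Nu\ln(1+\alpha)\le\Np/\pip$. \qed

\subsection{Proof of Theorem~\ref{thm:any}}

Let $\delta'=\delta/5$ and $A=D_0+2\Gamma\tau+2\ln(1/\delta')$. If $A>n_s/4$ for some $s$, then $3\chi\sqrt A>1$ and there is nothing to prove. Assume that $A\le n_s/4$ for all $s$.

Firstly, we construct a statistic that estimates $\Phi^*$ from the observed data. Let
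\[
a(x,s)=\frac1{w_s}\sum_yW_{ys}P(Y=y)\varphi(x,y),\qquad \xi_i=a(X_i,S_i)/n .
\]
As $W\Theta$ is the identity, $\sum_sT(s\mid y)a(x,s)=\varphi(x,y)$ for all $(x,y)$. Hence $\bE\sum_i\xi_i=\Phi^*$. Moreover $|\xi_i|\le b_{S_i}/n_{S_i}$, so $\sum_i\xi_i^2\le\chi^2$. By Hoeffding's inequality, with probability at least $1-2\delta'$,
\begin{equation}
\label{eq:hoeff}
\Big|\sum_i\xi_i-\Phi^*\Big|\le\chi\sqrt{2\ln(1/\delta')}\le\chi\sqrt A .
\end{equation}

Secondly, we bound a tilted likelihood ratio from above. Let $t=\pm\sqrt A/\chi$. Then $|ta(x,s)/n|\le\sqrt{A/n_s}\le1/2$. Define
\[
M_t(g)=e^{-t\Phi(g)}\prod_i\frac{T(S_i\mid g(X_i))}{P(S_i\mid X_i)}(1+t\xi_i).
\]
For fixed $g$, the mean of one factor of the product under the pooled law is at most
\[
\bE\sum_sT(s\mid g(X))\big(1+ta(X,s)/n\big)=1+t\Phi(g)/n .
\]
Thus $\bE M_t(g)\le1$ by \eqref{eq:amgm}, and
\[
\bE[\Pi(V)M_t(\tg)]=\bE\int_VM_t(g)\,\Pi(\mathrm dg)\le1 .
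\]
By Markov's inequality, with probability at least $1-2\delta'$, both signs of $t$ satisfy
\begin{equation}
\label{eq:upper}
\Pi(V)M_t(\tg)\le1/\delta'.
\end{equation}

Thirdly, we bound $\Pi(V)$ from below. Let $\mathcal Z$ be the set of admissible labelings with $\tR\le\tau$, and let $\Pi[z]=\Pi\{g:g(X_i)=z_i\text{ for all }i\}$. Given the observed data, the $Y_i$ are independent with laws $P(\cdot\mid X_i,S_i)$. Therefore
\[
\bE\left[\frac{1\{Y^n\in\mathcal Z\}\,\Pi[Y^n]}{\prod_iP(Y_i\mid X_i,S_i)}\,\middle|\,X_1,\ldots,X_n\right]\le\sum_{z\in\mathcal Z}\Pi[z]=\Pi(V).
\]
Apply Markov's inequality and the identity $P(y\mid x,s)=P(y\mid x)T(s\mid y)/P(s\mid x)$. With probability at least $1-\delta'$, the condition $Y^n\in\mathcal Z$ implies
\begin{equation}
\label{eq:lower}
\Pi(V)\ge\delta'e^{-D-L(Y^n)}\prod_iP(S_i\mid X_i).
\end{equation}

Finally, suppose that these events hold, $D\le D_0$ and $\aR(Y^n)\le\tau$. The hidden labeling is almost surely admissible, so $Y^n\in\mathcal Z$. Then $\Pi(V)>0$ and $\tg\in V$. By Lemma~\ref{lem:lik}, $L(\tg)-L(Y^n)\ge-2\Gamma\tau$. When \eqref{eq:lower} is substituted into \eqref{eq:upper}, the factors $P(S_i\mid X_i)$ cancel, leaving
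\[
\sum_i\ln(1+t\xi_i)-t\Phi(\tg)\le A .
\]
Hence $t(\sum_i\xi_i-\Phi(\tg))\le A+t^2\chi^2=2A$ for both signs of $t$. That is, $|\sum_i\xi_i-\Phi(\tg)|\le2\chi\sqrt A$. Together with \eqref{eq:hoeff}, this proves \eqref{eq:any}.

For $\gs$, repeat the argument with $Y_i$ in place of $S_i$, the identity matrix in place of $T$, $a=\varphi$, $\tau=0$, and $\chi=n^{-1/2}$; the claim is trivial unless $A\le n/4$. Now $V$ is the set of classifiers that fit $Y^n$, $L$ vanishes on $V$, and \eqref{eq:lower} holds by the definition of $D$. \qed

\subsection{Two lemmas on networks}

Theorems~\ref{thm:net} and \ref{thm:pu} follow from a construction and a matching converse. In this subsection, $(X_i,S_i,Z_i)\in[0,1]^d\times[K]\times[K]$ are independent triples, identically distributed within each of $K$ groups of fixed proportions. Their average law $P$ does not depend on $n$, and its $X$-marginal has a bounded density. We do not require $S_i$ to be the group index. Let $(X,S,Z)\sim P$ and $I=I(S;Z\mid X)$.

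\begin{lemma}
\label{lem:build}
For every $\epsilon>0$, with probability tending to one, there is a labeling $z$ such that:
\begin{enumerate}
\item[(a)] the pairs $(S_i,z_i)$ have the same joint counts as the pairs $(S_i,Z_i)$;
\item[(b)] for every $z'$ differing from $z$ in at most $n^{2/3}$ places, some network has $\|g\|^2\le(I+3\epsilon)n/\ln n$ and $u_{z'_i}(X_i)\ge1-Ke^{-2n}$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\sigma$ for the ReLU, and call the sum of squared weights the \emph{cost}. The NOR of $k$ bits is $\sigma(1-\text{their sum})$, so their AND, OR and parity cost $O(k)$. The network only has to be correct at the data points.

\emph{Lookup tables.} Every Boolean function of $k$ bits can be computed at cost $(1+o(1))2^k/k$. This is Lupanov's construction \cite{lupanov}, which we recall. Use $\lceil3\log_2k\rceil$ bits as a row index, with $Q$ values, and the other bits as a column index. The indicators of all rows and columns cost $O(k(Q+2^k/Q))=O(2^k/k^2)$. Split the rows into $\lceil Q/h\rceil$ blocks of at most $h=k-\lceil6\log_2k\rceil$ rows. For each block and each subset $E$ of it, form the unit
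\[
\sigma\Big(\sum_{i\in E}\mathrm{row}_i+\sum_j\mathrm{col}_j-1\Big),
\]
where $j$ runs over the columns whose ones within the block are exactly $E$. The sum of these units is the function. Each column feeds one unit per block, at total cost $\lceil Q/h\rceil2^k/Q=(1+o(1))2^k/k$. The other weights cost $O(Q2^h)=O(2^k/k^3)$.

\emph{Digits.} Let $r=\lceil10\log_2n\rceil$. Since the density is bounded, with probability $1-O(n^22^{-r})$ the following two events hold. The first coordinates of the data points have distinct $r$-digit binary prefixes. No coordinate of a data point is within $2^{-2r}$ of a multiple of $2^{-r}$. Starting from a coordinate $t$, its first $r$ digits $e$ are then obtained by iterating
\[
t'=2^{2r}\sigma(2t-1),\qquad e=\sigma(t'-\sigma(t'-1)),\qquad t\leftarrow\sigma(2t-e).
\]
The factor $2^{2r}$ is a chain of $2r$ edges of weight $2$, so all digits cost $O(dr^2)$.

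\emph{Bins.} By martingale convergence and continuity of entropy, there is a fixed dyadic partition of $[0,1]^d$, with cell index $c(x)$, such that $I(S;Z\mid c(X))\le I+\epsilon$. We discard cells of probability zero. Let $P_c$ be the probability of cell $c$, and let $I_c=I(S;Z\mid c(X)=c)$.

Choose powers of two $B$ and $M$ with $\nu=n/B\in[\sqrt{\ln n},2\sqrt{\ln n})$ and $M\in[n^{1/10},2n^{1/10})$. Apply a uniformly random affine map over $\mathbb F_2$ to the $r$ digits of the first coordinate, obtaining a \emph{bucket} in $[B]$ and a \emph{slot} in $[M]$. The values of such a map are uniform and pairwise independent. Hence the $P$-mass of any given $(c,s,z,\text{bucket},\text{slot})$ has mean $P(c,s,z)/(BM)$ and variance $O(2^{-r})$. By Chebyshev's inequality and a union bound, all these masses are within a factor $1\pm1/n$ of their means, except with probability $O(n^2(BM)^32^{-r})=o(1)$. Fix one map with this property, independently of the data. It costs $O(r^2)$.

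A \emph{bin} is a pair of a cell and a bucket. Let $N_{sz}$ count the triples with $(S_i,Z_i)=(s,z)$ in a bin of cell $c$. This is a sum of independent indicators with mean $(1+O(1/n))\nu P(c,s,z)$, and it vanishes almost surely if $P(c,s,z)=0$. Call the bin \emph{regular} if its points occupy distinct slots and $|N_{sz}-\nu P(c,s,z)|\le\nu^{2/3}$ for all $s,z$. By Bernstein's inequality and a union bound over pairs, a bin is irregular with probability $e^{-\Omega(\nu^{1/3})}+O(\nu^2/M)$.

\emph{Codebooks.} For each cell $c$, let $k_c=\lceil\nu P_c(I_c+\epsilon)/\ln2\rceil$. Draw $2^{k_c}$ independent words in $[K]^M$, with entries drawn independently from $P(z\mid c)$. A word labels each point by its entry at the slot of that point.

Consider a regular bin with $N$ points, and let $N_s=\sum_zN_{sz}$. By the lower bound on the probability of a type \cite[Theorem~11.1.4]{coverthomas}, one word reproduces all the counts $N_{sz}$ with probability at least
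\[
(N+1)^{-K^2}\exp\Big(-\sum_{s,z}N_{sz}\ln\frac{N_{sz}}{N_sP(z\mid c)}\Big)=\exp(-\nu P_cI_c-o(\nu)).
\]
So for large $n$, no word does so with probability at most $\exp(-e^{\nu P_c\epsilon/2})$.

Say that a bin \emph{fails} if it is irregular or has no such word. Uniformly over bins, this has probability $o(\ln^{-8}n)$. There are $O(B)$ bins, and each has $\bE N^2=O(\nu^2)$. By the Cauchy--Schwarz inequality, the expected number of points in failed bins is $o(n/\ln^4n)$. With probability tending to one, there are thus at most $n/\ln^3n$ of them. Set $z_i=Z_i$ in failed bins, and define $z$ by a successful word in every other bin. This gives (a).

\emph{The network.} For each cell, store the index of the chosen word as $k_c$ Boolean functions of the bucket, using any index for failed bins. These tables cost
\[
(1+o(1))\frac B{\log_2B}\sum_ck_c\le(1+o(1))(I+2\epsilon)\frac n{\ln n}.
\]
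The decoded label is a function of the cell, the indices and the slot, which have $O(\nu)+\log_2M$ bits in total. Its $K$ indicators therefore cost at most $n^{1/10+o(1)}$.

The decoded label differs from $z'_i$ for at most $n/\ln^3n+n^{2/3}$ points. For each of them, compute the indicator of its $r$-digit prefix. Subtract it from the indicator of the decoded label and add it to that of $z'_i$. This costs $O(r)$ per point and $o(n/\ln n)$ in total. Finally, multiply the $K$ label indicators by a power of two exceeding $2n$, at cost $O(\ln n)$. This gives (b).
\end{proof}

\begin{lemma}
\label{lem:converse}
Suppose that there are an invertible transition matrix $T(s\mid z)$ and a measurable function $\rho(x,s)\in[\rho_0,1/\rho_0]$, $\rho_0>0$, such that for almost all $x$ and all $s,z$,
\begin{equation}
\label{eq:cert}
P(s,z\mid x)=P(z\mid x)\rho(x,s)T(s\mid z),\qquad \sum_s\rho(x,s)T(s\mid z)\le1 .
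\end{equation}
Define $L_\epsilon$ from this $T$ as in \eqref{eq:L}. Let $\tg$ be data-dependent networks such that
\begin{enumerate}
\item[(a)] $\|\tg\|^2\le(I+o_p(1))n/\ln n$;
\item[(b)] $L_\epsilon(\tg)/n\ge\bE\ln T(S\mid Z)-o_p(1)$ for every sufficiently small fixed $\epsilon>0$.
\end{enumerate}
Then for every $\varphi$, $\Phi(\tg)\to\bE\varphi(X,Z)$ and $\|\tg\|^2\ln n/n\to I$ in probability.
\end{lemma}

\begin{proof}
Firstly, we count networks with $\|g\|^2\le m$. Replace each edge of weight $w$ by $|w|\le w^2$ parallel edges of weight $\pm1$, and repeatedly delete hidden units without incoming edges. At most $m$ edges and $m$ hidden units remain. Order the units topologically with the outputs last, and list the edges grouped by their head. The function is determined by the tail and sign of each edge, a flag marking the end of each group, and the set of outputs with incoming edges. The number of functions is therefore at most
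\begin{equation}
\label{eq:count}
2^{K+1}\big(4(m+d+1)\big)^m=\exp(m\ln m+O(m)).
\end{equation}

Secondly, we construct a statistic. Let $a(x,\cdot)$ be the solution of
\[
\sum_s\rho(x,s)T(s\mid z)a(x,s)=\varphi(x,z),\qquad z\in[K].
\]
Then $|a|\le a_0$ for a constant $a_0>0$, and $\bE a(X,S)=\bE\varphi(X,Z)$ by \eqref{eq:cert}.

Thirdly, we pass from soft outputs to hard predictions. For a probability vector $u$, let
\[
G_s(u)=\prod_zT_\epsilon(s\mid z)^{u_z},\qquad H_s(u)=\sum_zu_zT_\epsilon(s\mid z)-G_s(u).
\]
Each $H_s$ is concave and vanishes at the vertices of the simplex, so it is non-negative. Let $u_j\ge u_l$ be the two largest entries of $u$. Then $u$ is a convex combination of vertices and of the midpoint of vertices $j$ and $l$, with weight $2u_l$ on that midpoint. Since $u_l\ge(1-u_j)/(K-1)$,
\[
\sum_sH_s(u)\ge u_l\sum_s\Big(\sqrt{T_\epsilon(s\mid j)}-\sqrt{T_\epsilon(s\mid l)}\Big)^2\ge h_0(1-u_j).
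\]
Here $h_0>0$ does not depend on small $\epsilon$, because the distributions $T(\cdot\mid z)$ are distinct.

Let $|t|\le\min\{1/(2a_0),\rho_0h_0/2\}$ and $C=2K/\rho_0$. Using $T\le T_\epsilon\le T+\epsilon$ and \eqref{eq:cert}, we obtain
\begin{align}
\sum_s\rho(x,s)G_s(u)(1+ta(x,s))
&\le1+t\sum_zu_z\varphi(x,z)+C\epsilon-\tfrac12\rho_0h_0(1-u_j)\notag\\
&\le1+t\varphi(x,j)+C\epsilon .\label{eq:soft}
\end{align}
The last step uses $|\sum_zu_z\varphi(x,z)-\varphi(x,j)|\le1-u_j$.

Finally, for a network $g$ with output $u$, define
\[
F_g(x,s)=\frac{\rho(x,s)\,G_s(u(x))\,(1+ta(x,s))}{P(s\mid x)}.
\]
By \eqref{eq:amgm} and \eqref{eq:soft}, $\bE\prod_iF_g(X_i,S_i)\le\exp(n(t\Phi(g)+C\epsilon))$. Fix $I'>0$. By \eqref{eq:count}, the networks with $\|g\|^2\le I'n/\ln n$ compute at most $e^{(I'+o(1))n}$ functions. By Markov's inequality and a union bound, with probability tending to one all of them satisfy
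\begin{equation}
\label{eq:F-up}
\frac1n\sum_i\ln F_g(X_i,S_i)\le t\Phi(g)+I'+(C+1)\epsilon .
\end{equation}
On the other hand, $\sum_i\ln G_{S_i}(u(X_i))=L_\epsilon$, and \eqref{eq:cert} gives
\[
I=\bE\ln T(S\mid Z)+\bE\ln\frac{\rho(X,S)}{P(S\mid X)}.
\]
The last logarithm is integrable, as $\bE[-\ln P(S\mid X)]\le\ln K$. The factors of $F_g$ other than $G$ do not depend on $g$. Hence (b) and the law of large numbers yield
\begin{equation}
\label{eq:F-low}
\frac1n\sum_i\ln F_{\tg}(X_i,S_i)\ge I+t\,\bE\varphi(X,Z)-a_0^2t^2-o_p(1).
\end{equation}
Take $I'=I+\epsilon$ and $t=\pm\sqrt\epsilon$. By (a), \eqref{eq:F-up} applies to $\tg$ with probability tending to one, so
\[
|\Phi(\tg)-\bE\varphi(X,Z)|\le(a_0^2+C+2)\sqrt\epsilon+o_p(1).
\]
Letting $\epsilon\to0$ proves the first claim. For the second, take any $0<I'<I$, $t=0$ and $(C+1)\epsilon<I-I'$. Then \eqref{eq:F-up} and \eqref{eq:F-low} force $\|\tg\|^2>I'n/\ln n$ with probability tending to one. Together with (a), this completes the proof.
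\end{proof}

\subsection{Proof of Theorem~\ref{thm:net}}

A minimizer exists because $J\ge0$ and only finitely many functions have norm below a given bound.

Apply Lemma~\ref{lem:build} with $Z=Y$. The joint counts of $(S_i,Y_i)$ are $n_s\theta_{sy}+O_p(\sqrt n)$. With probability tending to one, changing at most $n^{2/3}$ labels of $z$ therefore brings every count within $1$ of $n_s\theta_{sy}$. The resulting network has $\hQ=\Theta+O(1/n)$, and thus $J\le c_2\aR=O(1/n)$. By optimality of $\tg$, for each $\epsilon>0$, with probability tending to one,
\[
J(\tg)+\lambda_n\|\tg\|^2\le O(1/n)+\lambda_n(I+3\epsilon)n/\ln n .
\]
Since $\lambda_n\ge n^{-3/2}$, dividing by $\lambda_n$ gives condition (a) of Lemma~\ref{lem:converse}. Since $\lambda_n=o(\ln n/n)$, we also get $\tR(\tg)\le J(\tg)/c_1\to0$. Lemma~\ref{lem:lik}, in which $\Gamma=O(n)$, then gives condition (b). Eq.~\eqref{eq:cert} holds with $\rho=1$ because $S$ is independent of $X$ given $Y$. Lemma~\ref{lem:converse} now proves the three limits.

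For the supervised objective, apply both lemmas with $S=Z=Y$, $\rho=1$ and the identity matrix as $T$. Part (a) of Lemma~\ref{lem:build} forces $z=Y^n$. The same comparison shows that the minimizer satisfies condition (a) and has mean training loss $o_p(1)$. Condition (b) follows, since $L_\epsilon/n$ is $\ln\epsilon$ times that loss. \qed

\subsection{Proof of Theorem~\ref{thm:pu}}

Since $\hR_\rp^-=1-\hR_\rp^+$, the shifted objective is
\begin{equation}
\label{eq:shift}
J=\tR_{\pip',\beta}+\beta=\pip'\hR_\rp^++\max\{0,\ \hR_\ru^--v+\pip'\hR_\rp^+\}\ge0 .
\end{equation}
We introduce auxiliary labels. Let $Z_i=+$ for every P point. For each U point, independently let $Z_i=+$ with probability $\min\{1,\gamma\eta(X_i)\}$. The P density is $\eta p/\pip$, so $P(\rp\mid x)=\alpha\eta/(1+\alpha\eta)$. Consequently,
\[
P(Z=+\mid x)=f_v(x),\qquad P(Z=+\mid S=\ru)=v .
\]

Firstly, we verify \eqref{eq:cert} with the invertible matrix
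\[
T(\rp\mid+)=\frac\alpha{\alpha+\gamma},\quad T(\ru\mid+)=\frac\gamma{\alpha+\gamma},\quad T(\rp\mid-)=0,\quad T(\ru\mid-)=1 .
\]
Where $\gamma\eta\le1$, the probabilities $P(\rp,+\mid x)$ and $P(\ru,+\mid x)$ are $\alpha\eta/(1+\alpha\eta)$ and $\gamma\eta/(1+\alpha\eta)$, so $\rho=1$ works. Where $\gamma\eta>1$, we have $Z=+$ surely, and we take $\rho(x,s)=P(s\mid x)/T(s\mid+)$. Explicitly,
\[
\rho(x,\rp)=\frac{(\alpha+\gamma)\eta}{1+\alpha\eta}\in[1,\alpha+\gamma],\qquad
\rho(x,\ru)=\frac{\gamma+\alpha}{\gamma+\alpha\gamma\eta}\in\Big[\frac1{1+\alpha},1\Big].
\]
The sum in \eqref{eq:cert} is then $1$ for $z=+$, and $\rho(x,\ru)\le1$ for $z=-$.

Secondly, we construct a competitor. The labeling in Lemma~\ref{lem:build} marks all P data and $v\Nu+O_p(\sqrt n)$ of the U data positive. With probability tending to one, changing at most $n^{2/3}$ labels leaves at most $v\Nu$ positive U labels. By \eqref{eq:shift}, the resulting network has $J=O(e^{-2n})$. Hence for each $\epsilon>0$, with probability tending to one,
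\[
J(\tg)+\lambda_n\|\tg\|^2\le O(e^{-2n})+\lambda_n(I+3\epsilon)n/\ln n .
\]
The assumptions on $\lambda_n$ give $J(\tg)\to0$ and condition (a) of Lemma~\ref{lem:converse}.

Finally, $J(\tg)\to0$ implies $\hR_\rp^+=o_p(1)$ and $\hR_\ru^-\le v+o_p(1)$. As $\ln T_\epsilon(\ru\mid+)\le0$, for small fixed $\epsilon$ we have
\begin{align*}
L_\epsilon(\tg)/n
&=w_\rp\big[(1-\hR_\rp^+)\ln T(\rp\mid+)+\hR_\rp^+\ln\epsilon\big]+w_\ru\hR_\ru^-\ln T_\epsilon(\ru\mid+)\\
&\ge w_\rp\ln T(\rp\mid+)+w_\ru v\ln T_\epsilon(\ru\mid+)-o_p(1)\\
&=\bE\ln T(S\mid Z)-o_p(1).
\end{align*}
The last equality also holds when $\gamma=0$, since then $v=0$. This is condition (b). Applying Lemma~\ref{lem:converse} to the function $\varphi$ that represents the risk proves \eqref{eq:curve}. \qed

\subsection{Proof of Corollary~\ref{cor}}

For (A), substitute $\gamma=1$ and $\gamma=0$ into \eqref{eq:curve}. The two inequalities follow from $R^*=\bE_\ru\min\{\eta,1-\eta\}$, $\bE_\ru\eta=\pip$ and $0\le\eta\le1$. The limits as $\alpha\to0$ follow by bounded convergence.

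For (B), we have $\gamma=1-\beta/\pip\le1$, so $f_v=(\alpha+\gamma)\eta/(1+\alpha\eta)$ is affine in $\beta$. If $R^*=0$, then $\eta\in\{0,1\}$ almost surely and $\varrho=\pip(1-\gamma)/(1+\alpha)=\beta/(1+\alpha)$.

For (C), the claim for $\pip'<\pip$ follows from (B). Next, write $\varrho=\pip+\bE_\ru[(1-2\eta)f_v]$ and regard $v$ and $\varrho$ as functions of $\gamma$. Since $\eta<1$ almost surely, dominated convergence gives at $\gamma=1$
\[
\frac{\mathrm dv}{\mathrm d\gamma}=\pip>0,\qquad
\frac{\mathrm d\varrho}{\mathrm d\gamma}=\bE_\ru\frac{(1-2\eta)\eta}{1+\alpha\eta}=\varrho(\pip)-\varrho(0)<0 .
\]
As $v$ is continuous and non-decreasing in $\gamma$, it follows that $\varrho(v)<\varrho(\pip)$ for all $v>\pip$ sufficiently close to $\pip$. \qed

\end{document}
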